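\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{argmax}

\title{One Gaussian Mechanism Suffices for the Joint Differential Privacy of Randomized Least Squares Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A reinforcement learning agent that serves a sequence of users can leak the feedback of one user through its recommendations to the others. Lu, Gajane, Bai and Talebi showed that tabular Randomized Least Squares Value Iteration (RLSVI) limits this leakage by its exploration noise alone: it is joint differentially private with respect to rewards. We give a simpler, self-contained proof. RLSVI can be simulated exactly by an agent that sees only noisy copies of the rewards, so the influence of each user's rewards passes through a single Gaussian vector. No composition theorem, R\'enyi divergence or billboard lemma is needed. For $S$ states, $A$ actions and $K$ episodes of length $H$, we obtain $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-joint differential privacy with $\rho=\frac{2K}{SH^2\log(2HSA)}$. The original guarantee is the same expression with $SA\rho$ in place of $\rho$.
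\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), an episode is an interaction with one person, and the rewards record something sensitive, such as the response to a treatment. The agent learns from these rewards, so its later decisions carry information about them. Differential privacy (DP) \cite{dwork06} bounds such leakage. Its usual form in RL is joint differential privacy (JDP) \cite{kearns14,vietri20}, which asks that one user's data have little effect on the distribution of the actions given to everyone else.

Randomized Least Squares Value Iteration (RLSVI) \cite{osband19,russo19} explores by adding Gaussian noise to its estimates. Lu, Gajane, Bai and Talebi \cite{lu26} proved that this noise already protects the rewards: tabular RLSVI is $(\varepsilon(\delta),\delta)$-JDP with
\begin{equation}\label{eq:original}
\varepsilon(\delta)=\frac{2AK}{H^2\log(2HSA)}+2\sqrt{\frac{2AK\log(1/\delta)}{H^2\log(2HSA)}}.
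\end{equation}
Their proof, the only earlier one we know of, regards each of the $KHSA$ noisy Q-values as a separate mechanism. It bounds the sensitivity of a Bellman update, and composes R\'enyi DP guarantees \cite{mironov17} over state-action pairs, steps and episodes. It then converts the result to DP, passes to JDP by the billboard lemma \cite{hsu14}, and optimizes the R\'enyi order.

In this work, we assign the noise to the users instead of the Q-values. Each user reports $K$ independently perturbed copies of their rewards, all at once. In episode $k$, the agent averages the $k$-th copies and adds whatever variance is still missing. This reproduces RLSVI exactly, and each user's rewards have entered one Gaussian mechanism and nothing else. The proof rests on the inequality $n+1\le 2n$, the addition rule for independent Gaussians, and the Gaussian tail bound. It also divides the two terms of \eqref{eq:original} by $SA$ and $\sqrt{SA}$, respectively.

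\subsection{Related work}

On the side of randomized exploration, \cite[Section 5.3.1]{osband19} and \cite[Section 3]{russo19} describe RLSVI as regularized regression on data whose rewards receive fresh Gaussian noise in each episode. Perturbed-history exploration \cite{kveton19,ishfaq21} follows the same principle. Our Lemma~\ref{lem:simulation} is a variant of this known description, adjusted so that the estimates are centered exactly at the empirical means. What we add is the observation that it reduces the theorem of \cite{lu26} to the privacy of one Gaussian vector.

For bandits, the privacy of unmodified Gaussian Thompson sampling was studied in \cite{tossou18} and \cite{ou24}. The analysis in \cite{ou24} composes guarantees over rounds, and notes that a single reward affects a single arm. The analogous fact, that a trajectory visits one state-action pair per step, accounts for our gain of a factor $SA$.

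Answering adaptive Gaussian queries from one Gaussian observation, by rescaling it and adding independent noise, is the idea behind the composition theorem of Smith and Thakurta \cite{smith22}. Our simulation is in the same spirit, although it does not use their theorem. Letting users perturb their own data is the local model of privacy, brought to tabular RL in \cite{garcelon21}. Finally, Lemma~\ref{lem:gaussian} is the standard guarantee of the Gaussian mechanism \cite{dwork16,bun16}.

\section{Models and preliminaries}

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Definition and interaction protocol}

The state space $\Ss$ has size $S$ and the action space $\A$ has size $A$. An agent meets users $U=(u_1,\dots,u_K)$ in turn, each for an episode of $H$ steps that starts from a fixed state. At step $h$ of episode $k$, the agent sees the state $s_h^k$ and picks an action $a_h^k$. The user responds with a reward $r_h^k\in[0,1]$ and a next state $s_{h+1}^k$.

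As in \cite{vietri20}, we identify a user with the table of their responses to all possible action sequences. Random responses, such as those of a Markov decision process (MDP), are covered by drawing the tables in advance and conditioning on them, since the privacy inequalities below are preserved under averaging.

\subsection{Differential privacy under episodic RL}

Two user sequences are \emph{$j$-neighbors} if they coincide except for some or all of the rewards of user $j$. For an agent $\M$, let $\M_{-j}(U)$ be the list of actions it gives to the users other than $j$.

\begin{definition}[JDP \cite{kearns14}, with respect to rewards]\label{def:jdp}
An agent $\M$ is $(\varepsilon,\delta)$-JDP if, for every $j\in[K]$, all $j$-neighbors $U,U'$ and every $E\subseteq\A^{(K-1)H}$,
\[
\Prob\bigl(\M_{-j}(U)\in E\bigr)\le e^{\varepsilon}\,\Prob\bigl(\M_{-j}(U')\in E\bigr)+\delta .
\]
\end{definition}

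\begin{remark}
This is the neighboring relation under which \eqref{eq:original} was established; see \cite[Remark 2]{lu26}.
\end{remark}

We need one fact about Gaussian vectors. Its short proof is in Appendix~\ref{app}.

\begin{lemma}[Gaussian mechanism]\label{lem:gaussian}
Let $\sigma,\rho>0$, $\delta\in(0,1)$ and $\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}$. Let $Z$ be a standard Gaussian vector in $\R^d$, and let $m,m'\in\R^d$ satisfy $\|m-m'\|^2\le 2\rho\sigma^2$. Then, for every Borel set $B\subseteq\R^d$,
\[
\Prob(m+\sigma Z\in B)\le e^{\varepsilon}\,\Prob(m'+\sigma Z\in B)+\delta .
\]
\end{lemma}

\section{RLSVI is joint differentially private}

After recalling the algorithm, we show that it can be run from noisy reports of the rewards (Lemma~\ref{lem:simulation}). Applying Lemma~\ref{lem:gaussian} to one report then gives the privacy guarantee (Theorem~\ref{thm:main}).

\paragraph{Notation for empirical estimates}
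Let
\[
I_h^k(s,a)=\{i<k:\ (s_h^i,a_h^i)=(s,a)\},\qquad N_h^k(s,a)=|I_h^k(s,a)| .
\]
The empirical reward $\hat R_h^k(s,a)$ is the average of $r_h^i$ over $i\in I_h^k(s,a)$, and $\hat P_h^k(s'|s,a)$ is the fraction of these $i$ with $s_{h+1}^i=s'$. Both are zero when $I_h^k(s,a)$ is empty.

\paragraph{Implementation details}
Algorithm~\ref{alg:rlsvi} is the algorithm analyzed in \cite{lu26}. We write $\tilde R$ for the sum of the empirical reward and the exploration noise. Ties are broken by a fixed rule. The rewards are used only in line~\ref{line:sample}.

\begin{algorithm}[ht]
\caption{Tabular RLSVI, with $\beta_k=\frac12SH^3\log(2HSAk)$}\label{alg:rlsvi}
\For{$k=1,\dots,K$}{
Draw $\tilde R_h^k(s,a)\sim\mathcal N\Bigl(\hat R_h^k(s,a),\frac{\beta_k}{N_h^k(s,a)+1}\Bigr)$ independently for all $(h,s,a)$\label{line:sample}\;
Set $\tilde Q_{H+1}^k\equiv0$\;
\For{$h=H,\dots,1$}{
$\tilde Q_h^k(s,a)=\tilde R_h^k(s,a)+\sum_{s'}\hat P_h^k(s'|s,a)\max_{a'}\tilde Q_{h+1}^k(s',a')$ for all $(s,a)$\;
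$\pi_h^k(s)=\argmax_a\tilde Q_h^k(s,a)$ for all $s$\;
}
Play the policy $\pi^k$ with user $k$\;
}
\end{algorithm}

We now give another way to carry out line~\ref{line:sample}. Set $\sigma^2=\beta_1/2$. For all $k,n\ge1$,
\begin{equation}\label{eq:variance}
\frac{\beta_k}{n+1}\ \ge\ \frac{\beta_1}{2n}\ =\ \frac{\sigma^2}{n}.
\end{equation}
Let $Z^i_{k,h}$ and $W_h^k(s,a)$, for $i,k\in[K]$ and all $h,s,a$, be independent standard Gaussians. User $i$ withholds their rewards and, at the end of their episode, sends the \emph{report} $Y^i\in\R^{KH}$ with entries
\[
Y^i_{k,h}=r_h^i+\sigma Z^i_{k,h},\qquad k\in[K],\ h\in[H].
\]
Writing $I=I_h^k(s,a)$ and $n=|I|$, the agent computes
\begin{equation}\label{eq:simulation}
\tilde R_h^k(s,a)=
\begin{cases}
\displaystyle\frac1n\sum_{i\in I}Y^i_{k,h}+\sqrt{\frac{\beta_k}{n+1}-\frac{\sigma^2}{n}}\;W_h^k(s,a) & \text{if } n\ge1,\\[3ex]
\sqrt{\beta_k}\;W_h^k(s,a) & \text{if } n=0.
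\end{cases}
\end{equation}
The square root is real by \eqref{eq:variance}.

\begin{lemma}\label{lem:simulation}
For every user sequence, replacing line~\ref{line:sample} by \eqref{eq:simulation} leaves the joint distribution of the policies and trajectories unchanged.
\end{lemma}

\begin{proof}
Condition on the policies and trajectories of the first $k-1$ episodes. They were computed without the variables $Z^i_{k,h}$ and $W^k_h(s,a)$ of index $k$, so these variables are still independent standard Gaussians. For each $h$, the sets $I_h^k(s,a)$ are disjoint. Hence distinct entries of \eqref{eq:simulation} use disjoint sets of these variables, and are independent Gaussians. Each has mean $\hat R_h^k(s,a)$ and variance $\beta_k/(n+1)$, because for $n\ge1$ the average of the reports contributes variance $\sigma^2/n$. This is the conditional distribution prescribed in line~\ref{line:sample}, and the lemma follows by induction on $k$.
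\end{proof}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, Algorithm~\ref{alg:rlsvi} is $(\varepsilon,\delta)$-JDP with
\[
\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)},\qquad \rho=\frac{KH}{2\sigma^2}=\frac{2K}{SH^2\log(2HSA)} .
\]
\end{theorem}

\begin{proof}
Fix $j$-neighbors $U,U'$ and a set $E$ as in Definition~\ref{def:jdp}. By Lemma~\ref{lem:simulation}, we may run the algorithm on both sequences using \eqref{eq:simulation}. Fix the values of $W$ and of all $Z^i$ with $i\ne j$, identically in the two runs. Only $Z^j$ remains random.

The policies $\pi^1,\dots,\pi^j$ depend neither on user $j$ nor on $Z^j$. Thus the two runs have the same fixed states and actions through episode $j$, and the rewards of user $j$ are fixed vectors $r,r'\in[0,1]^H$. The report $Y^j$ is therefore $m+\sigma Z^j$ in one run and $m'+\sigma Z^j$ in the other, where $m$ and $m'$ consist of $K$ copies of $r$ and $r'$. In particular,
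\[
\|m-m'\|^2=K\|r-r'\|^2\le KH=2\rho\sigma^2 .
\]
The agent sees the rewards of user $j$ only through $Y^j$, and all other users are identical in $U$ and $U'$. So the list of all actions is the same Borel function of $Y^j$ in both runs. Consequently there is one Borel set $B$ such that, in either run, the event $\{\M_{-j}\in E\}$ is the event $\{Y^j\in B\}$. Lemma~\ref{lem:gaussian} now gives the inequality of Definition~\ref{def:jdp} conditionally on the fixed variables. Averaging over them completes the proof.
\end{proof}

Theorem~\ref{thm:main} contains both forms of the earlier result. The arithmetic is in Appendix~\ref{app}.

\begin{corollary}[{\cite[Theorem 13 and Corollary 14]{lu26}}]\label{cor:original}
For every $\delta\in(0,1)$, Algorithm~\ref{alg:rlsvi} is $(\varepsilon(\delta),\delta)$-JDP with $\varepsilon(\delta)$ as in \eqref{eq:original}. It is also $\bigl(\frac{2\alpha AK}{H^2\log(2HSA)}+\frac{\log(1/\delta)}{\alpha-1},\,\delta\bigr)$-JDP for every $\alpha>1$.
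\end{corollary}

\section{Discussion}

The exploration noise of RLSVI is large enough to pay for a fresh perturbation of every past reward in every episode, and this alone makes the algorithm private. The proof never examines the Bellman recursion. It applies unchanged to any rule that selects $\pi^k$ from the tables $\tilde R^1,\dots,\tilde R^k$ and the past states and actions. It also applies if all the policies are published, since they too are a common function of $Y^j$ in the two runs.

The simulation can also be deployed. If $K$ is known and each user sends the $KH$ numbers of their report, the agent behaves exactly like RLSVI, with the same regret, and never receives a raw reward. By Lemma~\ref{lem:gaussian}, the report itself satisfies the bound of Theorem~\ref{thm:main}, so the agent need not be trusted with the rewards.

As in \cite{lu26}, the states are not protected. Changing them changes the counts and the empirical transitions, which the agent uses in the clear, so that case would require a further argument.

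\appendix

\section{Technical appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
Let $p$ and $p'$ be the densities of $m+\sigma Z$ and $m'+\sigma Z$. Put $v=(m-m')/\sigma$, so that $\|v\|^2\le2\rho$. At $y=m+\sigma z$,
\[
\log\frac{p(y)}{p'(y)}=\frac{\|z+v\|^2-\|z\|^2}{2}\le\rho+\langle v,z\rangle .
\]
The variable $\langle v,Z\rangle$ is a centered Gaussian of variance at most $2\rho$. By the Gaussian tail bound, the set $G=\{p>e^\varepsilon p'\}$ satisfies
\[
\int_G p\ \le\ \Prob\bigl(\langle v,Z\rangle>\varepsilon-\rho\bigr)\ \le\ e^{-(\varepsilon-\rho)^2/(4\rho)}\ =\ \delta .
\]
Hence $\int_Bp\le\int_{B\setminus G}p+\int_Gp\le e^\varepsilon\int_Bp'+\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Put $L=\log(1/\delta)$ and $\rho_0=SA\rho=\frac{2AK}{H^2\log(2HSA)}$. Since $\rho\le\rho_0$, the AM--GM inequality gives
\[
\rho+2\sqrt{\rho L}\ \le\ \rho_0+2\sqrt{\rho_0L}\ \le\ \rho_0+(\alpha-1)\rho_0+\frac{L}{\alpha-1}.
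\]
The last two expressions are the claimed parameters, and a JDP guarantee remains valid when $\varepsilon$ increases.
\end{proof}

\end{document}
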